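\documentclass{article}
\usepackage{geometry,times,booktabs,natbib}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{claim}{Claim}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\BSL}{\textsc{Bounded Sum Length}}

\title{Summing Path Lengths in Liquid Democracy:\\ A Cube-Root Barrier to Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study Liquid Democracy under a bound on each casting voter's \emph{load}, the total length of the delegation paths that end at them. For given casting voters, the longest path can be minimized exactly and the largest voting power can be approximated within a logarithmic factor. We prove that the largest load, proposed as a compromise between these two, is NP-hard to approximate within $n^{1/3-\varepsilon}$ for every fixed $\varepsilon>0$, even if each of the $n$ voters approves at most two others. The exponent is optimal for given casting voters, where we obtain an $O(n^{1/3}\log^2 n)$-approximation. When casting voters must be selected under a budget, a randomized algorithm achieves the same guarantee while exceeding the budget by a factor of $O(\log n)$. In both settings we also determine the optimal exponent for load bounds $n^{\lambda}$, for every rational $\lambda\in(0,2)$.
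\end{abstract}

\section{Introduction}

Delegation lets an electorate reach a decision although only a few of its members study the question. The members who delegate give up some control in return. A vote may travel so far that its owner has little reason to trust the person who casts it, and one person may end up casting a large share of all votes. If voters approve several possible delegates, the organizer of a Liquid Democracy election can choose among them to limit both risks.

\citet{alouf} formalize this task in a model with voting costs, delegating costs and a budget. Their problem \textsc{Bounded Max Length} limits the length of delegation paths, and \textsc{Bounded Power} limits voting power. They also propose a middle ground, \BSL, which limits the sum of the lengths of the paths ending at each casting voter. We call this sum the voter's \emph{load}. All three problems receive the same classification in their work: polynomial when each voter approves at most one other, and NP-complete with two approvals. Approximation is left as a direction for further study.

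One might expect loads to be easy to approximate, at least once the casting voters are known. Breadth-first search then minimizes the longest path. \citet{golz} approximate the largest voting power within $1+\ln n$, using the confluent flow algorithm of \citet{chen}, and show that a logarithmic factor is necessary. \citet{golin} give polylogarithmic bicriteria guarantees for confluent flows in which both congestion and length matter. The load objective itself appears in minimum-load facility location \citep{ahmadian}. Clients there need not follow one another, so for given facilities the scheduling algorithm of \citet{lst} is a $2$-approximation.

Polynomial lower bounds for confluent flows are known when capacities differ across the network \citep{shepherd}. They are proved by placing a disjoint paths instance at every crossing of a grid, a technique of \citet{guruswami} that we also use. In an election, however, each voter has one vote, each edge has length one, and all casting voters face the same bound. We are not aware of an earlier approximation result for \BSL, or of a lower bound beyond its NP-completeness.

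\subsection*{Our Contribution}

We ask the following question.
\begin{quote}
\emph{If some solution keeps every load below a given bound, how close to that bound can an efficient delegation function stay?}
\end{quote}
Our main result is that, unless $\mathrm{P}=\mathrm{NP}$, it must lose a factor of $n^{1/3-\varepsilon}$. This holds with at most two approvals per voter, unit voting costs, zero delegating costs, and no choice of casting voters. For given casting voters, the compromise is therefore much harder than either requirement that it combines. The lower bound survives when a tenth of the voters may abstain. With general costs, it also survives when the budget may be exceeded by a factor of $2^n$.

We match the lower bound in two settings: deterministically when the casting voters are given, and with randomization when the budget may be exceeded by a factor of $O(\log n)$. In both, the best factor for a load bound $\ell=n^\lambda$ is as follows, up to $n^{\varepsilon}$ for arbitrarily small $\varepsilon>0$. Optimality assumes $\mathrm{P}\neq\mathrm{NP}$, or $\mathrm{NP}\not\subseteq\mathrm{BPP}$ for randomized algorithms.

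\begin{center}
\begin{tabular}{lccc}
\toprule
Load bound $\ell=n^\lambda$ & $0<\lambda\le 2/3$ & $2/3\le\lambda\le 4/3$ & $4/3\le\lambda<2$\\
\midrule
Best factor & $\sqrt{\ell}$ & $n^{1/3}$ & $n/\sqrt{\ell}$\\
\bottomrule
\end{tabular}
\end{center}

\noindent The main text explains the ideas, and the Appendix contains the complete proofs.

\section{Model and Definitions}

We use the model of \citet{alouf}. A \emph{cLD election} $(G(N,E),v,d)$ has a set $N$ of $n\ge2$ voters and a directed graph $G$, in which $(i,j)\in E$ means that $i$ approves $j$. Voter $i$ has voting cost $v(i)\geq0$ and delegating cost $d(i)\geq0$. The largest out-degree is $\Delta$, and a \emph{sink} is a voter of out-degree zero.

A \emph{solution} $(C,D)$ consists of a set $C$ of \emph{casting voters} and a set $D$ containing one outgoing edge of each other voter. We always require that following $D$ from any voter $i$ leads to $C$. The resulting path is the \emph{route} of $i$, and its number of edges is the \emph{depth} of $i$. Two routes that meet coincide from then on. The \emph{cost} of the solution is $\sum_{i\in C}v(i)+\sum_{i\notin C}d(i)$. The \emph{load} of $s\in C$ is the sum of the depths of the voters whose routes end at $s$. The load of the solution is the largest load of a casting voter.

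\begin{center}
\begin{tabular}{lp{10.5cm}}
\toprule
\multicolumn{2}{c}{\BSL}\\
\midrule
\textbf{Input} & A cLD election and positive integers $\beta$ and $\ell$.\\
\textbf{Question} & Is there a solution of cost at most $\beta$ and load at most $\ell$?\\
\bottomrule
\end{tabular}
\end{center}

\noindent For a set $C$ that every voter can reach, $\OPT(G,C)$ denotes the least load of a solution with casting set $C$.

\begin{example}\label{ex:depth}
If $h$ voters delegate directly to $s$, they contribute $h$ to its load. If they form a chain ending at $s$, they contribute $h(h+1)/2$. In particular, a solution of load at most $\ell$ has no route with more than $\sqrt{2\ell}$ edges.
\end{example}

\begin{remark}\label{rem:forced}
Every sink must cast a ballot. If voting costs are $1$, delegating costs are $0$ and $\beta$ is the number of sinks, then nobody else can.
\end{remark}

Our bounds are expressed through
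\[
\Gamma(n,\ell)=\min\Big\{\sqrt{\ell},\ n^{1/3},\ \frac{n}{\sqrt{\ell}}\Big\}
\qquad\text{and}\qquad
\theta(\lambda)=\min\Big\{\frac\lambda2,\ \frac13,\ 1-\frac\lambda2\Big\},
\]
so that $\Gamma(n,n^\lambda)=n^{\theta(\lambda)}$. We write $|Q|$ for the number of edges of a path $Q$, and $(\xi)_+$ for $\max\{\xi,0\}$. A single vertex is a path of length zero.

\section{Approximate Delegation Functions}\label{sec:alg}

We first establish what can be achieved when the casting voters are known.

\begin{theorem}\label{thm:alg}
Given $G$, $C$ and a positive integer $\ell\geq\OPT(G,C)$, one can compute in deterministic polynomial time a solution with casting set $C$ and load $O(\ell\,\Gamma(n,\ell)\log^2 n)$. In particular, $\OPT(G,C)$ can be approximated within $O(n^{1/3}\log^2 n)$.
\end{theorem}

\begin{proof}[Proof Sketch]
We describe the middle range of $\ell$ and ignore logarithmic factors. We first route the votes fractionally. A voter who carries far more than $c$ votes must carry mostly paths shorter than $\ell/c$. All such voters can therefore be connected to $C$ within a set of about $n\ell/c^2$ voters, which we call hubs.

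Next we compute a minimum-cost flow in which non-hubs have capacity $4c$, while hubs accept any number of votes at a fixed toll. We round it using only edges that are tight for the dual prices. Those prices show that a casting non-hub receives load about $c\sqrt\ell$, apart from an excess of about $n\ell^2/c^2$ in the whole election. The latter quantity also bounds the load of the casting hubs. Taking $c=n^{1/3}\sqrt\ell$ balances the two terms.
\end{proof}

Standard randomized rounding \citep{rt} lets us select the casting voters as well, at the price of a larger budget.

\begin{theorem}\label{thm:budget}
There is a randomized polynomial-time algorithm that, on every positive instance of \BSL, returns with probability at least $1/2$ a solution of cost $O(\beta\log n)$ and load $O(\ell\,\Gamma(n,\ell)\log^2 n)$.
\end{theorem}

\section{Limits of Approximation}\label{sec:hard}

We now show that none of the three terms of $\Gamma$ can be improved by a polynomial factor.

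\begin{theorem}\label{thm:hard}
Fix a rational $\lambda\in(0,2)$ and $\varepsilon>0$. Let $G$ be a graph on $n$ voters with $\Delta\le2$, in which every voter can reach the set $C$ of sinks. It is NP-hard to distinguish between
\[
\OPT(G,C)\le n^{\lambda}\qquad\text{and}\qquad \OPT(G,C)>n^{\lambda+\theta(\lambda)-\varepsilon}.
\]
\end{theorem}

\begin{proof}[Proof Sketch]
An instance of the two disjoint paths problem serves as a crossing, which two routes can pass without interfering exactly when the instance is positive. Take $p$ \emph{lanes}, each carrying about $r$ votes over distance about $r$. Let a \emph{crowd} of $pr$ voters cross all lanes halfway along them. If crossings work and $r\ge p^2$, all loads can be kept near $r^2$. If they do not, either the crowd is diverted along a lane or every lane merges into the crowd's route. Both outcomes create load $pr^2$. This gives a gap of about $p$, but only for $\lambda\geq4/3$.

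For smaller $\lambda$ we need shorter lanes, and then a crowd of that size can afford to cross only a few of them. These few must carry more votes in negative instances, while still carrying about $r$ in positive ones. We arrange this through logarithmically many earlier stages, in which each lane crosses crowds of doubling size. In a negative instance, a lane that continues past a stage must take that stage's crowd with it. If many lanes stop at the same stage, one of its casting voters is overloaded.
\end{proof}

\begin{corollary}\label{cor:hard}
Fix $\varepsilon\in(0,1/3)$ and assume $\mathrm{P}\neq\mathrm{NP}$. No polynomial-time algorithm meets either of the following guarantees on positive instances of \BSL\ with $\Delta\le2$:
\begin{enumerate}
\item[(i)] cost at most $\beta$ and load at most $n^{1/3-\varepsilon}\ell$, for voting costs $1$ and delegating costs $0$;
\item[(ii)] cost at most $2^n\beta$ and load at most $n^{1/3-\varepsilon}\ell$, for general costs written in binary.
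\end{enumerate}
The same holds with $\ell^{3/2-\varepsilon}$ in place of $n^{1/3-\varepsilon}\ell$.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:hard} with $\lambda=2/3$ and with $2\varepsilon/3$ in place of $\varepsilon$. Set $\ell=\lfloor n^{2/3}\rfloor$ and $\beta=|C|$. For (i), use the costs of Remark~\ref{rem:forced}. For (ii), raise the voting cost of each non-sink to $2^n\beta+1$. In both cases a solution within the permitted cost has casting set $C$. In a negative instance its load exceeds $n^{1-2\varepsilon/3}$, which is at least $n^{1/3-\varepsilon}\ell$ and at least $\ell^{3/2-\varepsilon}$. Checking the algorithm's output would therefore distinguish the two cases.
\end{proof}

Another relaxation considered by \citet{alouf} is to allow \emph{abstainers}, who are deleted before the solution is chosen. Even a constant fraction of them leaves the barrier in place.

\begin{proposition}\label{prop:abstain}
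Fix $\varepsilon\in(0,1/3)$. Given $G$ and $C$ as in Theorem~\ref{thm:hard} and an integer $\ell$, it is NP-hard to distinguish the case $\OPT(G,C)\le\ell$ from the following one: after the deletion of any set of at most $n/10$ voters, every solution whose casting voters lie in $C$ has load greater than $n^{1/3-\varepsilon}\ell$.
\end{proposition}

\section{Conclusion}

Bounds on path length, voting power and load look alike under exact computation, but approximation separates them. For given casting voters, and assuming $\mathrm{P}\ne\mathrm{NP}$, their best factors are $1$, logarithmic, and polynomial with exponent $1/3$, respectively.

Several questions remain. If casting voters must be selected without any increase of the budget, our lower bound applies, but we prove no matching upper bound. Our reduction also uses graphs with cycles and a load bound that grows with $n$. It would be interesting to know whether acyclic graphs, or constant load bounds, admit better guarantees.

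\newpage
\appendix
\noindent{\huge\textbf{Appendix}}

\section{Missing Proofs from Section~\ref{sec:alg}}

Put $\Lambda=1+\ln n$. We use two published results.
\begin{itemize}
\item \emph{Greedy covering} \citep{lovasz}. If a set cover instance with at most $n$ elements has a fractional cover of total weight $\tau$, the greedy algorithm finds a cover with at most $\Lambda\tau$ sets.
\item \emph{Confluent rounding} \citep{chen}. Consider a directed graph with $k$ sinks and nonnegative demands on its vertices. The congestion of a vertex is its demand plus its incoming flow. Suppose some flow sends all demands to the sinks with congestion at most $\kappa$ everywhere. Then one can compute in polynomial time such a flow that leaves each vertex along at most one edge and has congestion at most $(1+\ln k)\kappa$.
\end{itemize}

\subsection{Proof of Theorem~\ref{thm:alg}}

Let $\rho=\lceil\sqrt{2\ell}\rceil$, so that $\rho\le2\sqrt\ell$. Consider the simple paths with at most $\rho$ edges whose last vertex, and no other, lies in $C$. An \emph{$\ell$-flow to $C$} gives these paths weights $x_Q\ge0$ such that
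\begin{align}
\sum_{Q\text{ starts at }i}x_Q&=1 &&\text{for all }i\in N,\label{eq:unit}\\
\sum_{Q\ni u}|Q|\,x_Q&\le\ell &&\text{for all }u\in N.\label{eq:mass}
\end{align}
The routes of a solution of load at most $\ell$ form an $\ell$-flow. Indeed, Example~\ref{ex:depth} bounds their lengths, and all routes through $u$ end at the same casting voter.

An $\ell$-flow of polynomial support can be found in polynomial time. Ignore the edges leaving $C$. For each start, each end in $C$ and each length $h\le\rho$, represent the corresponding walks by a flow in a layered graph with $h+1$ copies of $N$. With visits counted with multiplicity, \eqref{eq:unit} and \eqref{eq:mass} form a linear program of polynomial size. Decompose a solution into walks and shortcut them to simple paths. This preserves their endpoints and does not increase the left side of \eqref{eq:mass}.

The first assertion of the theorem now follows from the proposition below. For the second, try all $\ell\le n^2$ and return the best solution found. The case $\OPT(G,C)=0$ is trivial.

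\begin{proposition}\label{prop:round}
From an $\ell$-flow $x$ to $C$, one can compute in polynomial time a solution with casting set $C$ and load $O(\ell\,\Gamma(n,\ell)\log^2n)$.
\end{proposition}

The rest of this subsection proves the proposition. Let $c$ be an integer with $1\le c\le\ell$, to be chosen at the end.

\paragraph{Selecting hubs.}

\begin{claim}\label{cl:hubs}
One can compute a set $H\subseteq N$ of \emph{hubs} such that:
\begin{enumerate}
\item[(a)] $\sum_{Q\ni u}x_Q\le2c$ for every $u\notin H$;
\item[(b)] every hub has a path to $C$ that lies in $H$ and has at most $\ell/c$ edges;
\item[(c)] $|H|\le2\Lambda n\ell/c^2$, and $H=\emptyset$ if $c=\ell$.
\end{enumerate}
\end{claim}

\begin{proof}
Call $u$ \emph{busy} if $\sum_{Q\ni u}x_Q>2c$, and call $Q$ \emph{short} if $|Q|<\ell/c$. By \eqref{eq:mass}, the paths through $u$ that are not short have total weight at most $c$. The short paths through a busy voter therefore have weight more than $c$. So the weights $x_Q/c$ on short paths fractionally cover the busy voters, with total weight at most $n/c$.

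Greedily cover the busy voters by at most $\Lambda n/c$ short paths from the support of $x$, and let $H$ be the union of their vertex sets. Each has at most $\ell/c+1\le2\ell/c$ vertices. This gives (a), (b) and the size bound. If $c=\ell$, the only possible short path through $u$ is the single vertex $u$. Its weight is at most $1\le c$, so nobody is busy.
\end{proof}

\paragraph{Computing prices.}
Set $T=2\rho$. A simple path is \emph{admissible} if its last vertex, and no other, lies in $H\cup C$. Its \emph{charge} is its length, plus $T$ if it ends in $H$. Let $f$ be a flow of minimum total charge that sends one unit from every voter along admissible paths, subject to the paths containing any $u\notin H$ having total weight at most $4c$. Such a flow exists by Claim~\ref{cl:hubs}(a): cut each path of $x$ at its first vertex in $H\cup C$.

This is an ordinary minimum-cost flow problem. Compute $f$ and optimal dual prices $y_u\geq0$ for the capacity constraints, and put $y_u=0$ on $H$. Let $\pi(i)$ be the minimum, over admissible paths $P$ from $i$, of the charge of $P$ plus $\sum_{u\in P}y_u$. Then
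\begin{equation}\label{eq:pi}
\pi(u)=\begin{cases}
T & \text{if }u\in H,\\
y_u & \text{if }u\in C\setminus H,\\
y_u+1+\min_{(u,w)\in E}\pi(w) & \text{otherwise.}
\end{cases}
\end{equation}
An edge attaining the minimum in the last line is \emph{tight}. Along a tight edge, $\pi$ drops by at least $1$. By complementary slackness, every path used by $f$ attains the minimum defining $\pi$ and hence consists of tight edges. Moreover, every $u$ with $y_u>0$ carries exactly $4c$ units of $f$.

For $t\geq0$, define $\Phi(t)=\sum_{i\in N}(\pi(i)-t)_+$.

\begin{claim}\label{cl:prices}
We have $\Phi(T)\le2\ell|H|+n\ell/c$. If $H=\emptyset$, then also $\pi(i)\le T(\lceil\log_2n\rceil+1)$ for all $i$.
\end{claim}

\begin{proof}
Give each voter $u$ the interval $I_u=[\pi(u)-y_u,\pi(u)]$, which lies in $[0,\infty)$. Let $y_u^{>t}$ and $y_u^{\le t}$ be the lengths of its parts above and below $t$.

Along a path of $f$ starting at $i$, these intervals are disjoint and lie in $[0,\pi(i)]$. Their parts above $t$ have total length at most $(\pi(i)-t)_+$, and their parts below $t$ have total length at most $t$. Summing with the weights of $f$ gives
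\begin{equation}\label{eq:pack}
4c\sum_u y_u^{>t}\le\Phi(t),\qquad 4c\sum_u y_u^{\le t}\le nt.
\end{equation}

Now let $Q$ be a path of $x$ starting at $i$, and let $u_0,\dots,u_h$ be its prefix up to its first vertex in $H\cup C$. Put $\tau=T$ if $Q$ meets $H$, and $\tau=0$ otherwise, so that $I_{u_h}=[\tau,\pi(u_h)]$. The intervals $I_{u_0},\dots,I_{u_h}$, together with the $h$ unit intervals $[\pi(u_k),\pi(u_k)+1]$ for $1\le k\le h$, cover $[\tau,\pi(i)]$.

To see this, take $\xi\in[\tau,\pi(i)]$ and the last $k$ with $\pi(u_k)\geq\xi$. If $k=h$, then $\xi\in I_{u_h}$. If $k<h$ and $\xi\notin I_{u_k}$, then \eqref{eq:pi} gives
\[
\pi(u_{k+1})<\xi<\pi(u_k)-y_{u_k}\le\pi(u_{k+1})+1.
\]
Measuring this cover above and below $t$ shows that, whenever $\pi(i)>t$,
\begin{align}
\pi(i)-t&\le|Q|+\sum_{u\in Q}y_u^{>t} &&\text{if $t\ge T$ or $H=\emptyset$,}\label{eq:above}\\
t&\le|Q|+\sum_{u\in Q}y_u^{\le t} &&\text{if $Q$ avoids $H$.}\label{eq:below}
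\end{align}

Let $M(t)$ be the sum of $|Q|x_Q$ over the paths whose first voter $i$ has $\pi(i)>t$. Sum \eqref{eq:above} over these paths with weights $x_Q$. Prices vanish on $H$, so Claim~\ref{cl:hubs}(a) and \eqref{eq:pack} yield
\[
\Phi(t)\le M(t)+2c\sum_uy_u^{>t}\le M(t)+\Phi(t)/2.
\]
Thus
\begin{equation}\label{eq:phi}
\Phi(t)\le2M(t)\qquad\text{if $t\ge T$ or $H=\emptyset$.}
\end{equation}

By \eqref{eq:mass}, the paths meeting $H$ contribute at most $\ell|H|$ to $M(T)$. Any other path counted in $M(T)$ satisfies $\sum_{u\in Q}y_u^{\le T}\ge T-\rho=T/2$, by \eqref{eq:below}. By \eqref{eq:mass} and \eqref{eq:pack}, these paths contribute at most
\[
\frac2T\sum_Q|Q|x_Q\sum_{u\in Q}y_u^{\le T}\le\frac{2\ell}{T}\sum_uy_u^{\le T}\le\frac{n\ell}{2c}.
\]
Together with \eqref{eq:phi}, this proves the first assertion.

Suppose now that $H=\emptyset$, and let $n_t$ be the number of voters with $\pi(i)>t$. Since $M(t)\le\rho n_t$, we have $\Phi(t)\le Tn_t$ for all $t\ge0$. For $t\geq T$ it follows that
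\[
\Phi(t-T)\ge\Phi(t)+Tn_t\ge2\Phi(t).
\]
As $\Phi(0)\le Tn$, we get $\Phi(T\lceil\log_2n\rceil)\le T$, which implies the second assertion.
\end{proof}

\paragraph{Choosing delegations.}
Form a network on $N\setminus H$ with unit demands and with the tight edges between these voters. For each voter $u$ with a tight edge into $H$, add a private sink $u^*$ of demand zero and the edge $(u,u^*)$. The other sinks are the voters in $C\setminus H$, so there are at most $n$ sinks. The flow $f$ induces a flow of congestion at most $4c$ in this network.

Confluent rounding selects one edge for each voter outside $H\cup C$, with congestion at most $4c\Lambda$. Replace each selected edge $(u,u^*)$ by a tight edge from $u$ into $H$. Let the hubs delegate along a breadth-first forest of $G[H]$ directed towards $C\cap H$. The result is a solution, because $\pi$ decreases along tight edges and no route leaves $H$.

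A voter in $C\setminus H$ receives at most $4c\Lambda$ routes, and the route of $i$ then has at most $\pi(i)\le T+(\pi(i)-T)_+$ edges. If instead the route of $i$ ends in $C\cap H$, it reaches $H$ within $\pi(i)-T$ edges and continues for at most $\ell/c$ more. By Claim~\ref{cl:prices}, every load is therefore at most
\begin{equation}\label{eq:load}
4c\Lambda T+\Phi(T)+\frac{n\ell}{c}\le4c\Lambda T+2\ell|H|+\frac{2n\ell}{c}.
\end{equation}

\paragraph{The three ranges.}
Recall that $T\le4\sqrt\ell$.
\begin{itemize}
\item If $\ell<n^{2/3}$, take $c=\ell$. Then $H=\emptyset$, and every load is at most $4c\Lambda\max_i\pi(i)=O(\ell^{3/2}\log^2n)$ by Claim~\ref{cl:prices}.
\item If $n^{2/3}\le\ell\le n^{4/3}$, take $c=\lceil n^{1/3}\sqrt\ell\rceil\le\ell$. Then $n\ell/c\le n\ell^2/c^2\le n^{1/3}\ell$. By Claim~\ref{cl:hubs}(c), the bound \eqref{eq:load} is at most $(32\Lambda+4\Lambda+2)\,n^{1/3}\ell$.
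\item If $\ell>n^{4/3}$, use a breadth-first forest of $G$ directed towards $C$ instead. Every voter is within distance $\rho$ of $C$, so every load is at most $n\rho\le2n\sqrt\ell$.
\end{itemize}
In each range the load is $O(\ell\,\Gamma(n,\ell)\log^2n)$. \qed

\subsection{Proof of Theorem~\ref{thm:budget}}

Put $e(i)=(v(i)-d(i))_+$ and $\beta_0=\sum_i\min\{v(i),d(i)\}$. A solution with casting set $C$ costs at least $\beta_0+\sum_{s\in C}e(s)$. Equality holds if $C$ contains $C_0=\{i:e(i)=0\}$.

We seek numbers $z_s\in[0,1]$ for $s\in N$, and weights $x_Q\geq0$ on all simple paths with at most $\lceil\sqrt{2\ell}\rceil$ edges. They must satisfy \eqref{eq:unit}, \eqref{eq:mass} and, for all $i,u,s\in N$,
\[
\sum_{Q\text{ from $i$ to $s$}}x_Q\le z_s,\qquad
\sum_{\substack{Q\ni u\\ Q\text{ ends at }s}}|Q|x_Q\le\ell z_s,\qquad
\sum_{j\in N} e(j)z_j\le\beta-\beta_0 .
\]
The casting set and routes of a solution of cost at most $\beta$ and load at most $\ell$ satisfy these constraints. We find a feasible point using layered graphs as before.

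Let $K=\lceil8\ln(8n)\rceil$. Put each $s$ in a set $S$ independently with probability $q_s=\min\{1,Kz_s\}$. Let $x'_Q=x_Q/q_s$ if $Q$ ends at some $s\in S$, and $x'_Q=0$ otherwise. Define
\[
X_i=\sum_{Q\text{ starts at }i}x'_Q,\qquad Y_u=\frac1\ell\sum_{Q\ni u}|Q|x'_Q .
\]
Then $\mathbb{E}X_i=1$ and $\mathbb{E}Y_u\le1$. Grouping paths by their last vertex writes each variable as a sum of independent terms. Each term is a nonnegative constant, when $q_s=1$, or lies in $[0,1/K]$. Splitting the constants into small pieces and applying Chernoff bounds gives
\[
\Pr[X_i<1/2]\le\exp(-K/8),\qquad \Pr[Y_u>2]\le\exp(-K/3).
\]
The probability that any of these $2n$ events occurs is at most $1/4$. By Markov's inequality, $\sum_{s\in S}e(s)$ exceeds $4K(\beta-\beta_0)$ with probability at most $1/4$.

With probability at least $1/2$, neither failure occurs. Then the casting set $C=S\cup C_0$ costs at most $\beta_0+4K(\beta-\beta_0)\le4K\beta$. Divide the weights $x'_Q$ of the paths starting at $i$ by $X_i$, and cut every path at its first vertex in $C$. This gives a $4\ell$-flow to $C$. Proposition~\ref{prop:round} completes the proof, since $\Gamma(n,4\ell)\le2\Gamma(n,\ell)$. \qed

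\section{Missing Proofs from Section~\ref{sec:hard}}

\subsection{Proof of Theorem~\ref{thm:hard}}

We reduce from the following NP-complete problem \citep{fhw}. Given a directed graph $F$ and distinct vertices $a,a',b,b'$, decide whether there are vertex-disjoint paths from $a$ to $a'$ and from $b$ to $b'$.

We first simplify $F$ without changing the answer. Delete the edges leaving $a'$ and $b'$. Replace the outgoing edges of each vertex of out-degree more than two by a binary out-tree with new internal vertices. Finally, delete the vertices that can reach neither $a'$ nor $b'$. If this would delete $a$ or $b$, the instance is negative, and we replace it by the one with just the edges $(a,b')$ and $(b,a')$. Let $g\geq4$ be the resulting number of vertices. We call $a$ and $a'$ the \emph{lane entry} and \emph{lane exit}, and $b$ and $b'$ the \emph{side entry} and \emph{side exit}.

\paragraph{Construction.}
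Let $p$ and $r$ be powers of two with $g\le p\le r$, and put
\[
m=\min\{p,\ r/p\},\qquad J=\log_2(p/m).
\]
Then $J$ is an integer with $0\le J\le\log_2p$. Also $pm\le r$ and $2^Jpr=\max\{pr,p^3\}$.

A \emph{corridor} is a directed path on $r$ new voters. A \emph{crowd} at $u$ is a set of new voters, each approving only $u$. We build $p$ \emph{lanes}, indexed by $k$, which pass through \emph{stages} $j=0,\dots,J$.
\begin{itemize}
\item Lane $k$ has corridors $W_{k,0},\dots,W_{k,J+1}$ and copies $F_{k,0},\dots,F_{k,J}$ of $F$. For $j\le J$, the last voter of $W_{k,j}$ approves the lane entry of $F_{k,j}$, and the lane exit of $F_{k,j}$ approves the first voter of $W_{k,j+1}$. The last voter of $W_{k,J+1}$ is the sink of the lane.
\item There is an \emph{initial crowd} of size $r$ at the first voter of each $W_{k,0}$.
\item For each stage $j$, partition the lanes into $2^j$ \emph{blocks} of $p/2^j$ lanes. Each block has a new sink.
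\item For $j<J$, there is a crowd of size $2^{j+1}r$ at the side entry of each $F_{k,j}$. The side exit approves the sink of the stage-$j$ block containing $k$.
\item For each stage-$J$ block $\{k_1,\dots,k_m\}$, there is one \emph{final crowd} of size $pr$, at the side entry of $F_{k_1,J}$. For $t<m$, the side exit of $F_{k_t,J}$ approves the side entry of $F_{k_{t+1},J}$. The side exit of $F_{k_m,J}$ approves the sink of the block.
\end{itemize}
Call this graph $G$ and its set of sinks $C$. We have $\Delta\le2$, and every voter can reach $C$. No copy of $F$ contains a sink. A route that visits a copy leaves it through one of its two exits and never returns.

The corridors contain $p(J+2)r$ voters and the copies contain $p(J+1)g$. The initial, intermediate and final crowds contain $pr$, at most $2^{J+1}pr$, and $2^Jpr$ voters, respectively. There are fewer than $2^{J+1}$ block sinks. Hence the number of voters is at most
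\begin{equation}\label{eq:size}
9\cdot2^Jpr=9\max\{pr,p^3\}.
\end{equation}

\begin{claim}\label{cl:yes}
If $F$ is a positive instance, then $\OPT(G,C)\le\big(6g+4(J+2)^2\big)r^2$.
\end{claim}

\begin{proof}
In each copy, delegate along the two disjoint paths. Every other vertex of the copy takes the first edge of a shortest path to their union. All remaining delegations are forced. Thus lane entries lead to lane exits, and side entries lead to side exits.

A lane's sink receives only routes from its own initial crowd, corridors and copies. These contain at most $2(J+2)r$ voters, which also bounds the depths. Its load is at most $4(J+2)^2r^2$.

A block sink of stage $j<J$ represents at most $(p/2^j)(2^{j+1}r+g)\le3pr$ other voters, each of depth at most $g+1\le2g$. Its load is at most $6gpr\le6gr^2$.

A block sink of stage $J$ represents at most $pr+mg\le2pr$ other voters, each of depth at most $mg+1\le2mg$. Its load is at most $4gpmr\le4gr^2$.
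\end{proof}

\begin{claim}\label{cl:cross}
Let $F$ be a negative instance. In any solution with casting voters in $C$ and in any copy of $F$, if the route of the lane entry leaves through the lane exit, then so does the route of the side entry.
\end{claim}

\begin{proof}
Otherwise the two routes contain paths from $a$ to $a'$ and from $b$ to $b'$ inside the copy. As $F$ is negative, these paths meet. From there the routes coincide, so they use the same exit, a contradiction.
\end{proof}

\begin{claim}\label{cl:no}
If $F$ is a negative instance, then $\OPT(G,C)\ge pr^2/(J+1)$.
\end{claim}

\begin{proof}
Fix a solution with casting set $C$. Suppose first that some final crowd leaves a copy through its lane exit. Its $pr$ voters then traverse the last corridor of that lane, and the lane's sink has load at least $pr^2$.

We may therefore assume that every final crowd passes through all copies of its block, from side entry to side exit, and reaches the block's sink. By Claim~\ref{cl:cross}, the route of the lane entry of each $F_{k,J}$ also leaves through the side exit. So for each lane $k$ there is a least $j$ such that the route of the lane entry of $F_{k,j}$ leaves that copy through its side exit. We say that lane $k$ \emph{turns} at stage $j$. This route ends at the sink of the stage-$j$ block containing $k$. For $j<J$ this is forced, and for $j=J$ it holds because the route joins that of the final crowd.

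If lane $k$ turns at stage $j$, then at least $2^jr$ voters traverse the whole corridor $W_{k,j}$ and follow this route. For $j=0$, they are the initial crowd. For $j\geq1$, the lane entry of $F_{k,j-1}$ leads to the lane exit, by the choice of $j$. By Claim~\ref{cl:cross}, the crowd of size $2^jr$ at its side entry takes the same exit and enters $W_{k,j}$. In both cases, lane $k$ contributes at least $2^jr^2$ to the load of its block's sink. The crowds counted for different lanes are disjoint.

At some stage $j$, at least $p/(J+1)$ lanes turn. One of its $2^j$ blocks contains at least $p/(2^j(J+1))$ of them. The sink of that block has load at least $pr^2/(J+1)$.
\end{proof}

\paragraph{Choice of parameters.}
Write $\theta=\theta(\lambda)$ and fix a rational $\eta$ with $0<\eta<\min\{\theta/2,\varepsilon/4\}$. Let $n=g^B$, where the integer $B\geq1/\eta$ is large enough, in terms of $\lambda$ and $\eta$ only, for the inequalities below. Let $p$ and $r$ be the largest powers of two with
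\[
p\le n^{\theta-\eta},\qquad r\le n^{\lambda/2-\eta}.
\]
Then $g\le n^\eta\le p\le r$, where the last step uses $\theta\le\lambda/2$. The bounds $\theta\le1/3$ and $\theta\le1-\lambda/2$ give $\max\{p^3,pr\}\le n^{1-2\eta}$. By \eqref{eq:size}, $G$ has at most $n$ voters. Add isolated voters until it has exactly $n$; they are sinks of load zero. The construction takes polynomial time.

If $F$ is positive, Claim~\ref{cl:yes} gives
\[
\OPT(G,C)\le\big(6n^\eta+4(\log_2n+2)^2\big)\,n^{\lambda-2\eta}\le n^\lambda .
\]
If $F$ is negative, Claim~\ref{cl:no} gives
\[
\OPT(G,C)\ge\frac{n^{\lambda+\theta-3\eta}}{8(\log_2n+1)}>n^{\lambda+\theta-\varepsilon}.
\]
This proves the theorem. \qed

\subsection{Proof of Proposition~\ref{prop:abstain}}

Use the construction above with $r=p^2$ and without added isolated voters. Let $p$ be the least power of two with $p\geq g^B$, for a large constant $B$ depending on $\varepsilon$. Then $m=p$ and $J=0$, so there is one final crowd, and
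\[
n=4pr+pg+1\le5pr=5p^3.
\]
Set $\ell=(6g+16)r^2$. If $F$ is positive, then $\OPT(G,C)\le\ell$ by Claim~\ref{cl:yes}.

Let $F$ be negative. Delete at most $n/10\le pr/2$ voters, and take a solution for the others whose casting voters lie in $C$. At least $pr/2$ members of the final crowd remain, as do at least $pr/2$ members of the initial crowds.

If the final crowd leaves some copy through its lane exit, that lane's sink has load at least $pr^2/2$. Otherwise its route passes through every copy from side entry to side exit. The proof of Claim~\ref{cl:cross} applies whenever both entries remain. So every remaining member of an initial crowd joins this route after traversing a corridor, and the block's sink has load at least $pr^2/2$.

In both cases the load is at least $\ell p/(12g+32)$. For large $B$ this exceeds $2p^{1-3\varepsilon}\ell\geq n^{1/3-\varepsilon}\ell$. \qed

\end{document}
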